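# The cost of a small slack in regularizing mixed variational inequalities with non-monotone perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a monotone operator is known only through a non-monotone approximation with error $h$, its regularized mixed variational inequality is made solvable by a slack $\mu\ge h$. We study how many operator evaluations a deterministic method needs to find a solution, for inverse-strongly monotone operators in Hilbert space and uniformly bounded errors. Let $\kappa$ be the condition number of the regularized problem, and let $\Gamma=\mu/\sqrt{\mu^2-h^2}$. In infinite dimensions, more than $\kappa^{c\Gamma}$ evaluations are needed when $C\le\Gamma\le\kappa^c$, even for Lipschitz perturbations. Here $c,C$ are absolute constants, and the exponent has the correct order. For $\mu=h$ and large $\kappa$, more than $\exp(c\kappa^c)$ evaluations are needed. In contrast, if $\mu\ge11000h$, then $O(\kappa)$ evaluations for each halving of the residual suffice.

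**Keywords:** mixed variational inequality, non-monotone perturbations, regularization, oracle complexity, lower bound

## 1 Introduction

Operator equations, variational inequalities on convex sets and nonsmooth convex programs are special cases of the following problem (see [1]): find $x_0\in X$ such that

$$\langle Ax_0-f,y-x_0\rangle+\varphi(y)-\varphi(x_0)\ge0,\quad\forall y\in X.\tag{1}$$

Here $X$ is a real Hilbert space, $A:X\to X$ is monotone, and $\varphi$ is proper, convex and lower semicontinuous. Problem (1) is generally ill-posed. Suppose that we are given approximations $f_\delta$, $\varphi_\varepsilon$ and $A_h$, where $\varphi_\varepsilon$ is again proper, convex and lower semicontinuous, and

$$\|A_hx-Ax\|\le h,\quad\forall x\in X.\tag{2}$$

Liskovets [2] regularized (1) for monotone $A_h$. To allow non-monotone $A_h$, Thuy [3] proposed finding $x\in X$ such that

$$\langle A_hx+\alpha(x-x_*)-f_\delta,y-x\rangle+\varphi_\varepsilon(y)-\varphi_\varepsilon(x)\ge-\mu\|y-x\|,\quad\forall y\in X,\tag{3}$$

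where $\alpha>0$, $x_*\in X$ and $\mu\ge h$. The setting of [3] includes Banach spaces and a factor $g(\|x\|)$ multiplying $h$ and $\mu$. We take $g\equiv1$. For related work on arbitrary perturbations see [4,5], and for improved convergence rates with an exact operator see [6].

It is shown in [3] that (3) is solvable for every $\mu\ge h$. However, the solution exhibited there is defined through the unknown operator $A$. We ask how far this existence result can be made constructive.

For monotone Lipschitz $A_h$ there are methods whose cost is linear in the condition number $\kappa$, up to logarithms [7]. The complexity of contractive and nonexpansive equations with exact data is known [8]. The extragradient method tolerates relative errors of order $\kappa^{-1/2}$ [9], which corresponds to a slack of order $h\sqrt\kappa$. Results on small residuals under random errors [10,11] assume that the errors are unbiased. Strong lower bounds are known for general Lipschitz fixed point problems (see [12,13]) and for convex minimization from erroneous function values [14]. None of these results covers (3) with $\mu/h$ fixed and $\kappa\to\infty$.

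We use the following definitions. Standard facts on monotone operators can be found in [15].

**Definition 1.1.** The operator $A$ is inverse-strongly monotone with constant $1/L$ if

$$\langle Ax-Ay,x-y\rangle\ge L^{-1}\|Ax-Ay\|^2,\quad\forall x,y\in X.\tag{4}$$

This is also assumed in the convergence rate theorem of [3]. For $\mu\ge h>0$, put

$$\kappa=1+L/\alpha,\qquad\Gamma=\mu/\sqrt{\mu^2-h^2}\in(1,\infty].$$

**Definition 1.2.** A *method* is a deterministic rule which knows $L,\alpha,h,\mu,x_*,f_\delta,\varphi_\varepsilon$, evaluates $A_h$ at adaptively chosen points, and returns a point of $X$. Its cost is the number of evaluations.

Theorem 2.1 gives the lower bound $\kappa^{c\min\{\Gamma,\kappa^c\}}$ when $X$ is infinite-dimensional and this minimum is large enough. Thus no cost bound that is polynomial in $\kappa$ holds throughout the range $\mu\ge h$. Theorem 2.2 shows, under (2) and (4), that the cost is linear in $\kappa$ once $\mu\ge11000h$. These are the two main results. Theorem 2.3 is a complement, showing that the exponent in the lower bound has the correct order for $\Gamma\le\kappa^c$.

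## 2 Main results

The lower bound uses a tree of copies of one small linear problem. A query selects a few paths in the tree. To keep the residual above $\mu$, the perturbation must expose part of the operator on a fixed fraction of the levels of each path. We first show how to choose these levels so that progress through the tree is slow.

Fix integers $m\ge8$ and $s\ge1$, and put $N=2^m$, $n=3s$. A *path* is a word of length $n$ in the letters $0,\dots,N$. A *node* is a shorter word. Reading a path from right to left, call a letter *open* if it differs from $N$ and

$$\#\{\text{letters }N\text{ to its left}\}+\#\{\text{open letters to its right}\}<s.$$

Each node $\nu$ has a counter $k_\nu$, initially $1$. A path is *admissible* if $k\le k_\nu$ for each of its prefixes $\nu k$. To *play* an admissible path, replace $k_\nu$ by $\max\{k_\nu,k+1\}$ for each prefix $\nu k$ whose last letter is open in that path.

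**Lemma 2.1.** *Each of the first $(N-1)^s$ paths played has at least $s$ open letters.*

**Proof.** For a prefix $\nu$ of a path $\pi$, let $s_\nu$ be $s$ minus the number of letters $N$ in $\nu$. Let $d_\nu(\pi)$ be $s_\nu$ minus the number of open letters after $\nu$. The letter $k$ following $\nu$ is open exactly when $k<N$ and $d_{\nu k}(\pi)\ge1$.

We claim that once a path with $d_\nu(\pi)\ge d\ge1$ has been played, there have been at least

$$(N-1)^{\ell+d-2s_\nu},\qquad\ell=n-|\nu|,$$

plays beginning with $\nu$. We use induction on $\ell$. If $\ell=0$, then $d\le s_\nu$ and the exponent is negative. Otherwise let $k$ be the letter following $\nu$.

- If $k<N$, then $d_{\nu k}(\pi)\ge d_\nu(\pi)\ge1$. So $k$ is open and $d_{\nu k}(\pi)\ge d+1$. Apply the claim to $\nu k$ and $d+1$.
- If $k=N$ and $d\ge2$, then $s_{\nu N}=s_\nu-1$ and $d_{\nu N}(\pi)\ge d-1$. Apply the claim to $\nu N$ and $d-1$.
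- If $k=N$ and $d=1$, then $k_\nu$ has reached $N$ by unit steps. For each $i=1,\dots,N-1$, a path with $d_{\nu i}\ge1$ has therefore been played. Each prefix $\nu i$ accounts for at least $(N-1)^{\ell-2s_\nu}$ plays.

This proves the claim. A path with fewer than $s$ open letters has $d_\emptyset\ge1$, and so requires at least $(N-1)^{s+1}$ plays. □

We now construct the operator. Write $|\cdot|_p$ for the usual $\ell^p$ norm, and $\Delta$ for the difference between values at two points. Call a map *tame* if its Lipschitz constant is at most $(m2^s)^C$ for an absolute constant $C$.

Let $Y=\mathbb R^N$, with coordinate vectors $e_1,\dots,e_N$, and set $e_0=0$. Give $Y$ the Hilbert norm

$$\|y\|^2=\sum_iy_i^2+\Big(\sum_iy_i\Big)^2+\frac1m\sum_I\Big(\sum_{i\in I}y_i\Big)^2,$$

where $I$ ranges over the dyadic intervals of lengths $1,2,4,\dots,N/2$. Since $\|e_i\|^2=3$ for $i\ge1$, we have $|y|_\infty\le\|y\|\le2|y|_1$.

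Put $S_l(y)=\sum_{i\ge l}y_i$. Using the inner product of $Y$, define $G:Y\to Y$ and $b\in Y$ by

$$\langle Gy,w\rangle=\sum_lS_l(y)w_l,\qquad\langle b,w\rangle=\sum_lw_l.$$

Then

$$\|b\|\le1,\qquad\|G\|\le m,\qquad\langle Gy,y\rangle=\tfrac12|y|_2^2+\tfrac12\langle b,y\rangle^2.\tag{5}$$

For the bound on $G$, note that each pair $l<i$ is separated by exactly one pair of sibling dyadic intervals. Group the terms of $\sum_{l<i}y_iw_l$ accordingly, add the diagonal terms, and apply the Cauchy–Schwarz inequality. In particular, $|S_l(y)|=|\langle Gy,e_l\rangle|\le2m\|y\|$.

For $t\ge0$ and $y\in Y$, set

$$u_k=\min\{t,(2t-4|y-te_k|_\infty)_+\}\quad(1\le k\le N),\qquad u_0=t-\max_{k\ge1}u_k.$$

Define $\psi(t,y)=tu/|u|_2\in\mathbb R^{N+1}$, with $\psi(0,y)=0$. Then $|\psi|_2=t$, and:

**(P1)** At most one $\psi_k$ with $k\ge1$ is nonzero, and for that index $y_k\ne0$.

**(P2)** If $0\le k\le N$ and $|y-te_k|_\infty\le t/4$, then $\psi_k=t$.

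**(P3)** $|\Delta\psi|_2\le40(|\Delta t|+\|\Delta y\|)$.

The first two properties follow because, for $k\ge1$, $u_k>0$ requires $|y-te_k|_\infty<t/2$. For the third, $\Delta u$ has at most three nonzero coordinates, each bounded by $7(|\Delta t|+\|\Delta y\|)$. Since $|u|_2\ge t/\sqrt2$, we have $|\Delta\psi|_2\le|\Delta t|+2\sqrt2|\Delta u|_2$.

Fix $\rho=5000$, $\theta=\rho^{-2}$ and $q=(400/\theta)^2$. Form the orthogonal sums

$$H_j=\bigoplus_{|\nu|=j}Y,\qquad H=\bigoplus_{j=0}^{n-1}H_j.$$

For $x=(x_j)\in H$, let $z_j=q^jx_j$, and let $y_j=(y_\nu)_{|\nu|=j}$ be the projection of $z_j$ onto the ball of radius $\rho$ in $H_j$. Define weights by

$$t_\emptyset=1,\qquad t_{\nu k}=\psi_k(t_\nu,y_\nu).$$

Each vector $t_j=(t_\nu)_{|\nu|=j}$ has $|t_j|_2=1$, and (P3) gives

$$|\Delta t_j|_2\le\sum_{i<j}40^{j-i}\|\Delta z_i\|,\qquad0\le j\le n.\tag{6}$$

Finally, define $B,T:H\to H$ by

$$(Bx)_\nu=Gy_\nu+\theta y_\nu-t_\nu b,\qquad Tx=Bx+\frac{m^2}{\theta}(z-y).$$

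**Lemma 2.2.** *The operator $T$ is tame and strongly monotone with constant $\theta/8$.*

**Proof.** Tameness follows from (5) and (6). Fix $j$ and put $p=\Delta y_j$, $r=\Delta(z_j-y_j)$. The projection property gives $\langle p,r\rangle\ge0$. With $G$ acting on each copy of $Y$, (5) yields

$$\Big\langle Gp+\theta p+\frac{m^2}\theta r,p+r\Big\rangle\ge\theta\|p\|^2-m\|p\|\|r\|+\frac{m^2}\theta\|r\|^2\ge\frac\theta4\|\Delta z_j\|^2.$$

Put $\xi_j=q^{-j/2}\|\Delta z_j\|\ge\|\Delta x_j\|$. Multiplying by $q^{-j}$, summing and using (6), we obtain

$$\langle\Delta T,\Delta x\rangle\ge\frac\theta4\sum_j\xi_j^2-\sum_{i<j}\Big(\frac\theta{10}\Big)^{j-i}\xi_i\xi_j\ge\frac\theta8\sum_j\xi_j^2.\qquad\square$$

A path $\pi$ is *active* at $x$ if $t_\pi>0$. By (P1), at most $2^n$ paths are active. Call $x$ *good* if every active path has at least $s$ open letters. The origin is good, since its only active path is $0\cdots0$. With a state of the counters we associate the subspace

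$$V=\{x\in H:x_\nu\in\operatorname{span}(e_1,\dots,e_{k_\nu})\text{ for all nodes }\nu\}.$$

If $x\in V$, then $y,z\in V$, and all active paths are admissible by (P1).

**Lemma 2.3.** *There are an absolute constant $C_1\ge1$, numbers $0<h_1<\mu_1$ with $\mu_1/\sqrt{\mu_1^2-h_1^2}=C_1m$, and a tame map $\tilde T:H\to H$ such that:*

*(i) $\|\tilde Tx-Tx\|\le h_1$ for all $x$;*

*(ii) $\|\tilde Tx\|\ge\mu_1$ for good $x$, and $\|\tilde T0\|=\mu_1$;*

*(iii) if $x\in V$ is good, then $\tilde Tx$ belongs to the subspace obtained after playing its active paths.*

**Proof.** We construct a direction that is positively correlated with $Bx$ and lies in the subspace described in (iii).

For a node $\nu$ and a letter $k$, define $R_{\nu,k}\ge0$ by $R_{\nu,k}^2=\sum t_\pi^2$. The sum is over the paths beginning with $\nu k$ in which this letter $k$ is open. Thus $R_{\nu,k}\le t_{\nu k}$ and $R_{\nu,N}=0$. Put $R_\nu^2=\sum_kR_{\nu,k}^2\le t_\nu^2$. At a good point,

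$$\sum_\nu R_\nu^2\ge s.\tag{7}$$

Define $a_\nu\in\mathbb R^N$ by letting $a_{\nu,l}$ be the projection of $S_l(y_\nu)-t_\nu$ onto the interval centred at zero with radius

$$\min\Big\{t_\nu,\ \max_{i\ge l}|S_i(y_\nu)|+R_{\nu,l-1}\Big\}.$$

We claim that

$$|a_\nu|_\infty\ge R_\nu/8.\tag{8}$$

We may assume that $|a_\nu|_\infty<t/8$, where $t=t_\nu$. Let $k$ be the last index with $|S_k|\ge t/8$, and put $k=0$ if there is none. For $l\le k$ the radius above is at least $t/8$, so $|S_l-t|<t/8$. For $l>k$ we have $|S_l|<t/8$. Taking differences gives $|y_\nu-te_k|_\infty\le t/4$.

By (P2), it follows that $R_\nu=R_{\nu,k}$. This vanishes if $k=N$. Otherwise $|a_{\nu,k+1}|\ge\min\{7t/8,R_\nu\}$. This proves (8).

Let $J$ be the duality mapping of $(\mathbb R^N,|\cdot|_m)$:

$$(Ja)_l=|a|_m^{2-m}|a_l|^{m-2}a_l,\qquad J0=0.$$

It is $(m-1)$-Lipschitz into the dual norm, since the Hessian form of $\frac12|a|_m^2$ at $a\neq0$ lies between $0$ and $(m-1)|\cdot|_m^2$. As $N^{1/m}=2$, Hölder's inequality gives, in the norm of $Y$,

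$$\|Ja\|\le8|a|_\infty,\qquad\|\Delta Ja\|\le8m|\Delta a|_\infty.\tag{9}$$

Define $w\in H$ by $w_\nu=Ja_\nu+(8/\rho)y_\nu$. On each level, both summands have norm at most $8$. If $z_j\ne y_j$, then $\|y_j\|=\rho$ and $z_j-y_j$ is a positive multiple of $y_j$. Therefore

$$\|w\|\le28\sqrt s,\qquad\langle w,z-y\rangle\ge0.\tag{10}$$

The map $x\mapsto w$ is tame. This follows from (6), (9), the bound on $S_l$, and the inequality $\sum_{|\nu|=j}\sum_k|\Delta R_{\nu,k}|^2\le|\Delta t_n|_2^2$.

The definition of $a_\nu$ and (5) give

$$\langle Ja_\nu,Gy_\nu-t_\nu b\rangle\ge|a_\nu|_m^2,\qquad\langle y_\nu,Gy_\nu-t_\nu b\rangle\ge-t_\nu^2/2.$$

Hence, at a good point, (7) and (8) imply

$$\langle w,Bx\rangle\ge\frac s{64}-n\Big(8\theta\rho+\frac4\rho\Big)\ge\frac s{128}.$$

At every point, $\|Bx\|\le\beta:=4\rho m\sqrt s$. Put

$$\hat w=\frac{w}{\max\{\|w\|,s/(128\beta)\}},\qquad C_1=128\cdot28\cdot4\rho.$$

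At a good point, $\|\hat w\|=1$ and $\langle\hat w,Bx\rangle\ge\beta/(C_1m)$. With $\mu_1=C_1m\beta$ and $h_1^2=\mu_1^2-\beta^2$, we then have

$$\|\mu_1\hat w-Bx\|^2\le\mu_1^2-2\beta^2+\beta^2=h_1^2.$$

For every $x$, let $\tilde Tx-Tx$ be the projection of $\mu_1\hat w-Bx$ onto the ball of radius $h_1$. Then $\tilde T$ is tame and satisfies (i). At good points,

$$\tilde Tx=\mu_1\hat w+\frac{m^2}\theta(z-y),$$

so (ii) follows from (10).

Finally, let $x\in V$ and $l>k_\nu$. Then $a_{\nu,l}\ne0$ is possible only if $R_{\nu,l-1}>0$. In that case, playing the active paths raises $k_\nu$ to $l$. This proves (iii). □

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $X$ be infinite-dimensional, let $L,\alpha>0$ and $\mu\ge h>0$, and suppose that*

$$\Omega:=\min\{\Gamma,\kappa^c\}\ge C.$$

*Take $f=f_\delta=x_*=0$ and $\varphi=\varphi_\varepsilon=0$. For every method using at most $\kappa^{c\Omega}$ evaluations, there are operators $A,A_h$ such that:*

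*(i) conditions (2) and (4) hold, and (1) has a unique solution;*

*(ii) $A_h$ is $L$-Lipschitz and $\|A_h0\|\le2h$;*

*(iii) the point returned by the method does not solve (3).*

**Proof.** For these data, (3) means $\|A_hx+\alpha x\|\le\mu$. Fix $m,s$ for the moment. Rescaling the arguments and values of the operators preserves $\kappa$ and $\mu/h$, so we may assume that $\alpha=\theta/16$ and $h=h_1$.

For a linear isometry $U:H\to X$, put

$$Ax=UT(U^*x)+2\alpha(x-UU^*x)-\alpha x,$$

and define $A_h$ by replacing $T$ with $\tilde T$. Then (2) holds, and $\|A_h0\|=\mu_1\le2h$. By Lemma 2.2, $A$ is Lipschitz and strongly monotone with constant $\alpha$, so it has a unique zero.

Both operators have a Lipschitz constant $\ell\ge\alpha$ satisfying

$$1+\ell^2/\alpha^2\le(m2^s)^{C_2}$$

for an absolute constant $C_2\ge1$. Also $\langle\Delta A,\Delta x\rangle\ge\alpha\ell^{-2}\|\Delta A\|^2$. Thus (i) and (ii) hold whenever $(m2^s)^{C_2}\le\kappa$.

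Set $c=1/(64C_1C_2)$ and $C=16C_1$, and choose

$$m=\Big\lfloor\frac\Omega{2C_1}\Big\rfloor,\qquad s=\Big\lfloor\frac{\log_2\kappa}{2C_2}\Big\rfloor.$$

Then $m\ge8$, $s\ge1$ and $(m2^s)^{C_2}\le\kappa$. Moreover $C_1m<\Gamma$, which gives $\mu_1>\mu$. Count the output as an additional query. The number $Q$ of queries satisfies

$$Q\le\kappa^{2c\Omega}\le2^{ms/2}\le\big((N-1)/8\big)^s.\tag{11}$$

We construct $U$ while the method runs. Initially define it isometrically on the initial subspace $V$. Given a query $x$, put $\xi=(U|_V)^*x\in V$ and play the paths active at $\xi$. Let $V'$ be the resulting subspace.

By (11), there are at most $2^nQ\le(N-1)^s$ plays in total. Lemma 2.1 shows that $\xi$ is good, and so $\tilde T\xi\in V'$. Extend $U$ isometrically to $V'$, with $U(V'\ominus V)$ orthogonal to all queries so far, including $x$. Answer with

$$U\tilde T\xi+2\alpha(x-U\xi)-\alpha x,$$

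and replace $V$ by $V'$.

After the last query, extend $U$ to $H$ in the same way. Then $U^*x=\xi$ for every query, so all answers are values of the single operator $A_h$. At every query, including the output,

$$\|A_hx+\alpha x\|\ge\|\tilde T\xi\|\ge\mu_1>\mu.\qquad\square$$

We turn to upper bounds, for which the notation of the construction is no longer needed. First we reduce (3) to an equation. Put $\tau=1/(L+\alpha)$ and

$$x(y)=\operatorname{prox}_{\tau\varphi_\varepsilon}(\tau y),\qquad Fy=Ax(y)+\alpha(x(y)-x_*)-f_\delta+y-x(y)/\tau.\tag{12}$$

Define $\tilde F$ by replacing $A$ with $A_h$. One value of $\tilde F$ requires one evaluation of $A_h$ and one proximal step.

**Lemma 2.4.** *Assume (2) and (4). Then $\|\tilde Fy-Fy\|\le h$ for all $y$, the map $I-F$ is nonexpansive, and $F$ is strongly monotone with constant $1/(2\kappa)$. If $\|\tilde Fy\|\le\mu$, then $x(y)$ solves (3).*

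**Proof.** The first assertion is (2). The last follows from $y-x(y)/\tau\in\partial\varphi_\varepsilon(x(y))$.

Put $p=\Delta x/\tau$, $r=\Delta y-p$ and $v=\Delta(Ax+\alpha x)$. Then $\langle p,r\rangle\ge0$ and $\langle v,p\rangle\ge\|p\|^2/\kappa$. Also $\langle v,p\rangle\ge\|v\|^2$, because $\tau(A+\alpha I)$ is a convex combination of the firmly nonexpansive maps $A/L$ and $I$. Hence

$$2\langle\Delta F,\Delta y\rangle-\|\Delta F\|^2=2\langle v,p\rangle-\|v\|^2+2\langle p,r\rangle+\|r\|^2\ge\|\Delta y\|^2/\kappa.$$

This gives the remaining assertions. □

For a continuous monotone map $F:X\to X$ and $\lambda\ge0$, the Yosida approximation $F_\lambda z$ is the unique $v$ satisfying $v=F(z-\lambda v)$. The next inequality transfers an error estimate to a larger parameter without multiplying it by a constant.

**Lemma 2.5.** *For such $F$, for $0\le\lambda<\Lambda$ and for $x,v,z\in X$,*

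$$\|v-F_\Lambda z\|^2\le\|v-F_\lambda(x+\lambda v)\|^2+\frac{\|x+\Lambda v-z\|^2}{\Lambda^2-\lambda^2}.\tag{13}$$

**Proof.** Put $e=v-F_\lambda(x+\lambda v)$, $e'=v-F_\Lambda z$ and $p=x+\Lambda v-z$. Then $F(x+\lambda e)=v-e$ and $F(x-p+\Lambda e')=v-e'$. Monotonicity gives $\langle e'-e,\Lambda e'-\lambda e\rangle\le\langle e'-e,p\rangle$. Therefore

$$(\Lambda-\lambda)(\|e'\|^2-\|e\|^2)\le2\langle e'-e,p\rangle-(\Lambda+\lambda)\|e'-e\|^2\le\frac{\|p\|^2}{\Lambda+\lambda}.\qquad\square$$

**Theorem 2.2.** *There is an absolute constant $C$ such that the following holds whenever $\mu\ge11000h>0$.*

*(i) Let $F,\tilde F:X\to X$ be any maps such that $I-F$ is nonexpansive and $\|\tilde Fy-Fy\|\le h$ for all $y$. Suppose that $F$ has a zero within a known distance $R$ of a given point $y_0$. Then a point with $\|\tilde Fy\|\le\mu$ can be found with at most $C(1+R/\mu)$ evaluations of $\tilde F$.*

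*(ii) Assume (2) and (4), let $\tilde F$ be as in Lemma 2.4, and let $r_0=\|\tilde Fy_0\|>\mu$. Then a solution of (3) can be found with at most $C\kappa\lceil\log_2(r_0/\mu)\rceil$ evaluations of $A_h$.*

**Proof.** (i) Put $K=193$ and $\eta=K^{-3/2}$. Since $4/\eta<11000$, we may increase $h$ so that $\mu=4h/\eta$. We describe a computation of the stated cost. Assuming that every value of $\tilde F$ it obtains has norm greater than $\mu$, we derive a contradiction.

For $i\in\{1,K\}$ and $\sigma>0$, define

$$E_i(\sigma,z,v)=\|v-F_{i\sigma}(z+(i-1)\sigma v)\|^2-\eta^2\|v\|^2.$$

Lemma 2.5 with $x=z-\sigma v$ gives $E_K\le E_1$.

*Step 1: two direct estimates.* If $\sigma\le\eta/4$, take $v=\tilde Fz$. Since $F$ is $2$-Lipschitz, (13) with $\lambda=0$ gives

$$\|v-F_\sigma z\|\le\|v-F(z-\sigma v)\|\le h+\eta\|v\|/2.$$

As $\|v\|>\mu$, we obtain

$$E_1(\sigma,z,v)\le2h^2-\eta^2\mu^2/2=-6h^2.\tag{14}$$

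For arbitrary $\sigma$, start from $v=0$ and repeat

$$v\leftarrow\frac{\sigma v+\tilde F(z-\sigma v)}{1+\sigma}.$$

With $F$ in place of $\tilde F$, this is a contraction with factor $\sigma/(1+\sigma)$ and fixed point $F_\sigma z$. After $\lceil(1+\sigma)\ln(3/\eta)\rceil$ steps, $\|v-F_\sigma z\|\le\eta\|F_\sigma z\|/3+h$. Thus $\|v-F_\sigma z\|\le\eta\|v\|/2+3h/2$, and

$$E_1(\sigma,z,v)\le6h^2.\tag{15}$$

*Step 2: two averaging rules.* Let $v_1,v_2\in X$ and $d=v_2-v_1$. For any $u\in X$, the function $\Phi(v)=\|v-u\|^2-\eta^2\|v\|^2$ satisfies

$$\Phi((1-t)v_1+tv_2)=(1-t)\Phi(v_1)+t\Phi(v_2)-(1-\eta^2)t(1-t)\|d\|^2.\tag{16}$$

First let $t=1/(2K^2)$, $v=(1-t)v_1+tv_2$ and $z'=z-(1-K^{-2})\sigma v_1$. We claim that

$$E_1(\sigma,z,v)\le(1-t)E_1(\sigma,z,v_1)+tE_K(\sigma/K^2,z',v_2).\tag{17}$$

Apply (13) to $v_2$ with $x=z'-\sigma v_2/K^2$, $\lambda=\sigma/K$ and $\Lambda=\sigma$. Its last term equals $(1-K^{-2})\|d\|^2$. Since $1-K^{-2}\le(1-\eta^2)(1-t)$, (16) proves (17).

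Next let $\omega=1/(K-1)$, $v=\omega v_1+(1-\omega)v_2$ and $z''=z-\sigma v_1/2$. We claim that

$$E_K(\sigma,z,v)\le\omega E_1(\sigma,z,v_1)+(1-\omega)E_K(\sigma/2,z'',v_2).\tag{18}$$

Use (13) twice, with $\Lambda=K\sigma$ and with $z+(K-1)\sigma v$ in place of $z$. For $v_1$, take $x=z-\sigma v_1$ and $\lambda=\sigma$. For $v_2$, take $x=z''-\sigma v_2/2$ and $\lambda=K\sigma/2$. The vectors in the two numerators are $-(K-2)\sigma d$ and $3\sigma d/2$. The weighted sum of the last terms is therefore $\|d\|^2$ times

$$\omega\frac{(K-2)^2}{K^2-1}+(1-\omega)\frac3{K^2}=\omega(1-\omega)\Big(1-\frac3{K^2(K+1)}\Big)\le\omega(1-\omega)(1-\eta^2).$$

Now (16) proves (18).

*Step 3: the recursion.* For $i\in\{1,K\}$ and $\beta>0$, we define a procedure $P_i(\sigma,z,\beta)$ which returns $v$ with

$$E_i(\sigma,z,v)\le(12\beta-6)h^2.\tag{19}$$

If $\sigma\le\eta/4$, use (14). Otherwise, if $\beta\ge1$, use (15). In the remaining case:

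- $P_1$ starts with $v_1=P_1(\sigma,z,2\beta)$. It then repeats the following $4K^2$ times: compute $v_2=P_K(\sigma/K^2,z',\beta/2)$ for the current $z'$, and replace $v_1$ by the average in (17). It returns $v_1$.
- $P_K$ computes $v_1=P_1(\sigma,z,48\beta)$ and $v_2=P_K(\sigma/2,z'',3\beta/4)$. It returns the average in (18).

The recursion terminates, since each call either at least halves $\sigma$, or keeps $\sigma$ and at least doubles $\beta$. Estimate (19) follows by induction from (17), (18) and

$$2(1-t)^{4K^2}+\tfrac12\le1,\qquad48\omega+\tfrac34=1.$$

Start with $P_1(\sigma,y_0,1/4)$, where $\sigma=1+4R/\mu$. Every call then has $\beta<48$ and $\sigma>\eta/(4K^2)$. Hence each terminal call costs at most $M\sigma/\beta$, with $M$ absolute.

By induction, $P_1$ costs at most $16M\sigma/\beta$ and $P_K$ costs at most $M\sigma/\beta$. Indeed, in units of $M\sigma/\beta$, the two recursions give

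$$\frac{16}2+4K^2\cdot\frac2{K^2}=16,\qquad\frac{16}{48}+\frac12\cdot\frac43=1.$$

The total cost is thus at most $64M(1+4R/\mu)$.

The output satisfies $\|v-F_\sigma y_0\|^2\le\eta^2\|v\|^2-3h^2$. Consequently,

$$\|F_\sigma y_0\|\ge(1-\eta)\|v\|\ge(1-\eta)\sqrt3\,\mu/4>\mu/4.$$

However, monotonicity relative to a zero of $F$ gives $\|F_\sigma y_0\|\le R/\sigma<\mu/4$. This contradiction proves (i).

(ii) Suppose that the current point has $r=\|\tilde Fy\|>\mu$. By Lemma 2.4, the zero of $F$ is within distance $2\kappa(r+h)\le4\kappa r$. Apply (i) with tolerance $\max\{\mu,r/2\}$, at cost $O(\kappa)$, and repeat. □

The next theorem shows that the exponent in Theorem 2.1 cannot grow faster than $\Gamma$.

**Theorem 2.3.** *Assume (2), (4) and $\mu>h>0$. Let $\tilde F$ be as in Lemma 2.4, and let $r_0=\|\tilde Fy_0\|>\mu$. Then a solution of (3) can be found with at most*

$$\big\lceil(5000\,\kappa\Gamma^4)^{\pi\Gamma}\big\rceil\,\lceil\log_2(r_0/\mu)\rceil$$

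*evaluations of $A_h$.*

**Proof.** Let $n$ be the first factor. It suffices to reach a residual of at most $\max\{\mu,r_0/2\}$ in $n$ evaluations. Put

$$\phi=\arccos(h/\mu),\qquad\gamma=\phi/\pi\le\tfrac12,\qquad d=\cos(\phi/2)-\cos\phi,\qquad t=d/8.$$

Since $\sin\phi=1/\Gamma$, we have $1/\gamma\le\pi\Gamma$ and $d=2\sin(3\phi/4)\sin(\phi/4)\ge3/(8\Gamma^2)$. Hence $n^\gamma\ge640\kappa/d^2$.

On $\ell^2(\mathbb Z;X)$, let $D$ and $M$ be the convolution operators with symbols $(1-e^{i\omega})^\gamma$ and $|1-e^{i\omega}|^\gamma$. Thus $(Du)_k=\sum_{j\ge0}(-1)^j\binom\gamma ju_{k-j}$. Parseval's identity gives

$$\|Mu\|=\|Du\|,\qquad\langle Mu,Du\rangle\ge\cos(\phi/2)\|Du\|^2.\tag{20}$$

Set $u_k=0$ for $k\le0$, and compute $u_1,\dots,u_n$ successively from

$$(Du)_k=-t\tilde F(y_0+u_{k-1}).$$

Suppose that all $n$ evaluated residuals exceed $\mu$ in norm. Write $w_k=F(y_0+u_k)-Fy_0$. For the analysis, extend $u$ to an $\ell^2$ sequence by requiring $(Du)_k=-tw_k$ for $k>n$. This is possible because $D$ is bounded and monotone, so the equation for $(u_k)_{k>n}$ has a Lipschitz, strongly monotone operator.

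Put $v=-Du/t$, and let $\chi$ be the indicator of $\{1,\dots,n\}$. Then

$$v=w+\chi Fy_0+r,\qquad r_k=\chi_k\big[(\tilde F-F)(y_0+u_{k-1})+w_{k-1}-w_k\big].$$

Since $\|v_k\|>\mu$ for $1\le k\le n$, $F$ is $2$-Lipschitz and $|1-e^{i\omega}|\le2|1-e^{i\omega}|^\gamma$, we get

$$\|r\|\le(h/\mu+4t)\|v\|.\tag{21}$$

The binomial expansion of $(1-\cos\omega)^{\gamma/2}$ shows that the symbol of $M$ equals $\sum_{j\ge1}c_j|1-e^{ij\omega}|^2$ with summable $c_j\ge0$. Strong monotonicity of $F$ therefore yields

$$\langle Mu,w\rangle=\sum_{j,k}c_j\langle u_{k+j}-u_k,w_{k+j}-w_k\rangle\ge\frac{\langle Mu,u\rangle}{2\kappa}.$$

Moreover,

$$\langle M\chi,\chi\rangle\le\frac1\pi\int_0^\pi\omega^\gamma\min\{n,\pi/\omega\}^2\,d\omega\le5n^{1-\gamma}.$$

Pair the identity for $v$ with $Mu$. Using (20), (21) and the Cauchy–Schwarz inequality for the form defined by $M$, we obtain

$$\frac{td}2\|v\|^2\le-\frac{\langle Mu,u\rangle}{2\kappa}+\sqrt{5n^{1-\gamma}\langle Mu,u\rangle}\,\|Fy_0\|\le\frac52\kappa n^{1-\gamma}\|Fy_0\|^2.$$

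As $\|Fy_0\|\le2\|\tilde Fy_0\|$, it follows that $\|v\|^2\le n\|\tilde Fy_0\|^2/4$. So one of the evaluated residuals $v_1,\dots,v_n$ has at most half the initial norm. □

**Remark 2.1** Let $X$ be infinite-dimensional and let the initial residual be at most $2\mu$. For $C\le\Gamma\le\kappa^c$, Theorems 2.1 and 2.3 show that the worst-case cost is $\kappa^{\Theta(\Gamma)}$. In this range the exponent has order $(\mu/h-1)^{-1/2}$. For $\mu=h$ and large $\kappa$, Theorem 2.1 gives a cost exceeding $\exp(c\kappa^c)$. The convergence rates in [3] are expressed in terms of $\mu+\delta+\varepsilon$, so the choice $\mu=11000h$ leaves their order unchanged.

**Remark 2.2** Theorem 2.1 concerns finding a point that satisfies (3). Merely approaching such a point is easier. Let $y^\dagger$ be the zero of the map (12). By the proof of Lemma 2.4, the iteration $y\leftarrow y-\tilde Fy$ asymptotically brings $x(y)$ within $2h/\alpha$ of the solution $x(y^\dagger)$. The theorem therefore does not limit the norm accuracy with which (1) can be solved. We have not determined the exact exponent, the least ratio $\mu/h$ permitting linear cost, or the cost of randomized methods.

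**Remark 2.3** The dyadic estimate in (5) is the classical Rademacher–Menshov device. Its logarithmic size reflects the norm of triangular truncation [16]. The adaptive choice of $U$ is the resisting oracle of Nemirovsky and Yudin [17], and (12) is a version of Robinson's normal map [18]. Geometric sequences of regularization parameters were used to obtain small residuals in [10,19]. Theorem 2.3 combines a fractional difference scheme (see [20]) with the multiplier technique of Zames and Falb [21]. It is included to establish sharpness, and no priority is claimed for it.
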